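# The Nyström Method and Sparse Variational Gaussian Processes: Equivalence and Sharp Error Bounds for General Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian noise, the mean of the Sparse Variational Gaussian Process (SVGP) is known to equal the Nyström estimator, because one part of the Evidence Lower Bound (ELBO) is the Nyström objective. We extend this equivalence to every bounded likelihood, to the whole ELBO and to the whole variational posterior. The SVGP is the law of a prior sample corrected by the Nyström solution of a regularized risk on a vector-valued RKHS. Its Kullback–Leibler (KL) divergence to the posterior equals the excess risk of that solution.

For smooth log-concave likelihoods, including logistic and probit classification, we then replace the trace of the Nyström residual in existing error bounds by smaller norms. The RKHS error is controlled by the operator norm, with the optimal constant for the mean under Gaussian noise. The KL divergence between predictive distributions is controlled by the Frobenius norm, and we prove a matching lower bound. For kernel matrices with eigenvalues $O(nj^{-\gamma})$, $\gamma>3/2$, the worst-case number of inducing points for accurate predictive distributions has order $n^{1/(\gamma-1/2)}$. The trace criterion asks for $n^{1/(\gamma-1)}$.

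## 1 Introduction

A positive definite kernel supports two approaches to learning. One minimizes a regularized risk over its reproducing kernel Hilbert space (RKHS), and the other performs Bayesian inference with a Gaussian process (GP) prior. Both are expensive for $n$ data points, and both are commonly approximated using $m\ll n$ inducing points. The standard tools are the Nyström method (Williams and Seeger, 2001) and the SVGP (Titsias, 2009), respectively.

Wild, Kanagawa and Sejdinovic (2021) connected these approximations for Gaussian noise. Their Theorems 1 and 2 show that the SVGP mean is the Nyström estimator, since the mean-dependent part of the ELBO is the Nyström objective. Their Theorem 9 bounds the RKHS error of this mean in terms of ${\rm tr}(R)$, where $R$ is the residual of the Nyström approximation to the kernel matrix. Wynne and Wild (2022) extended the equivalence to more general inducing features, and Xun (2026) obtained sharp two-sided bounds on the KL divergence for fixed data. Burt et al. (2019, 2020) showed that ${\rm tr}(R)$ governs the average KL divergence. Nieman et al. (2022) and Vakili et al. (2022) showed that statistical rates can be retained with fewer points than this criterion requires. All of these works use the Gaussian likelihood, and Burt et al. (2019) left other likelihoods open.

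Less is known beyond Gaussian noise. Wild et al. (2025) compare a Langevin sampler with the optimal sparse approximation. Work on dimension reduction for inverse problems gives trace-type bounds for the full posterior (Zahm et al., 2022; Cui and Zahm, 2021; Cui and Tong, 2022), and bounds for marginals under a graphical locality assumption (Cui et al., 2024).

We first remove the Gaussian noise assumption from the equivalence and strengthen its conclusion (Section 4). There is one regularized risk, independent of the inducing points, whose exact solution yields the posterior and whose Nyström solution yields the SVGP. The construction rests on the stochastic control representation of relative entropy (Föllmer, 1985; Boué and Dupuis, 1998; Borell, 2000; Lehec, 2013). Our contribution is to identify the SVGP with its Nyström restriction and to draw quantitative consequences.

For smooth log-concave likelihoods this risk is smooth and strongly convex, so we can argue as in the analysis of Galerkin methods (Ciarlet, 1978). We bound the RKHS distance between exact and approximate posterior *samples* in terms of $\|R\|_{\rm op}$ (Section 5.1). We show that the KL divergence between the full processes is governed by a trace (Section 5.2), whereas predictive distributions only require $\|R\|_F$ to be small (Section 5.3). Finally, we prove that the Frobenius norm cannot be replaced by a smaller Schatten norm, and determine the resulting number of inducing points (Section 5.4).

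Sections 2 and 3 fix the setting, Section 6 concludes, and the appendix contains the longer proofs.

### 1.1 Notation

For $X=(x_1,\dots,x_n)$ and $Z=(z_1,\dots,z_m)$, write $f_X=(f(x_i))_i$, $k_{XZ}=(k(x_i,z_j))_{i,j}$ and $k_Z(x)=(k(z_j,x))_j$. The eigenvalues of a positive semi-definite matrix are $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Its operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The orthogonal projection onto a closed subspace $E$ is $P_E$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 2 Kernels and Gaussian Processes with General Likelihoods

Let $k$ be a kernel on a set $\mathcal X$ with RKHS $\mathcal H$, and let $X\in\mathcal X^n$. The observations $y$ depend on the latent values $a=f_X$ through
$$p(y\mid a)=\exp(-L(a)),\qquad L=L(\cdot\,;y):\mathbb R^n\to[0,\infty]\ \text{ measurable}.\tag{1}$$
The density is taken with respect to a $\sigma$-finite measure that absorbs factors not depending on $a$. Thus $L\ge0$ only says that the likelihood is bounded in $a$. Gaussian noise corresponds to $L(a)=\|y-a\|^2/(2\sigma^2)$.

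### 2.1 Regularized Risk Minimization

The kernel approach solves
$$\min_{f\in\mathcal H}\ L(f_X)+\tfrac12\|f\|_{\mathcal H}^2.\tag{2}$$
For Gaussian noise, the solution $\hat f$ is the kernel ridge regression estimator with regularization constant $\sigma^2/n$.

### 2.2 Gaussian Process Inference

Let $\mathbb P$ be the law of $F\sim GP(0,k)$. We extend $F$ to a centred Gaussian family $F[h]$, $h\in\mathcal H$, with covariance $\langle h,h'\rangle_{\mathcal H}$ and $F(x)=F[k(\cdot,x)]$. This includes derivatives of $F$ when $k$ is smooth. For $f\in\mathcal H$, set $(F+f)[h]=F[h]+\langle f,h\rangle_{\mathcal H}$.

The evidence is $p(y)=\mathbb E_{\mathbb P}\,e^{-L(F_X)}$, assumed positive. The posterior $\Pi$ has density $e^{-L(F_X)}/p(y)$ with respect to $\mathbb P$.

## 3 Sparse Approximations

Fix inducing points $Z\in\mathcal X^m$ with $k_{ZZ}$ invertible.

### 3.1 The Nyström Method

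Let $M={\rm span}\{k(\cdot,z_1),\dots,k(\cdot,z_m)\}$. The Nyström estimator $\bar f$ solves (2) over $M$. The approximate kernel and the residual matrix are
$$q(x,x')=k_Z(x)^\top k_{ZZ}^{-1}k_Z(x'),\qquad R=k_{XX}-q_{XX}.$$
With the sampling operator $Sf=f_X$, we have $R=SP_{M^\perp}S^*$.

### 3.2 The SVGP

The ELBO of a law $\mathbb Q$ is
$$\mathcal L(\mathbb Q):=-\mathbb E_{\mathbb Q}L(F_X)-KL(\mathbb Q\,\|\,\mathbb P)=\log p(y)-KL(\mathbb Q\,\|\,\Pi).\tag{3}$$
The SVGP maximizes it over laws that keep the prior conditional distribution of $F$ given $F_Z$ (Matthews et al., 2016). Two families are in use.

The *free-form family* $\mathcal Q$ contains all laws whose density with respect to $\mathbb P$ is a function of $F_Z$. If some member has finite ELBO, the unique optimum $\mathbb Q^*$ is given by (Titsias, 2009; Hensman et al., 2015b)
$$\frac{d\mathbb Q^*}{d\mathbb P}\propto\exp\big(-\mathbb E_{\mathbb P}[L(F_X)\mid F_Z]\big).\tag{4}$$

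The *Gaussian family* $\mathcal Q_G\subset\mathcal Q$ further requires $F_Z\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$ (Hensman et al., 2015a). We write $\mathbb Q^G$ for an optimum. For Gaussian noise, $\mathbb Q^G=\mathbb Q^*$.

## 4 Equivalence of the SVGP and Nyström Approximations

A single function in $M$ can represent only the mean of the SVGP. To represent its whole law, we let the Nyström coefficients be random.

### 4.1 A Regularized Risk over Random Functions

Let $(W_s)_{s\in[0,1]}$ be a cylindrical Brownian motion on $\mathcal H$, that is, a centred Gaussian family with
$$\mathbb E\,W_s[h]W_t[h']=\min(s,t)\langle h,h'\rangle_{\mathcal H}.$$
Then $W_1\sim\mathbb P$. Let $\mathcal A$ be the Hilbert space of real processes $\alpha$ that are progressively measurable for the filtration of $W$ and satisfy $\mathbb E\int_0^1\alpha_s^2\,ds<\infty$.

Let $\mathbb H=\mathcal H\otimes\mathcal A$. This is the RKHS of $\mathcal A$-valued functions on $\mathcal X$ with kernel $k(x,x')\,{\rm Id}$. Equivalently, it consists of progressively measurable $\mathcal H$-valued processes $u$ with $\|u\|^2=\mathbb E\int_0^1\|u_s\|_{\mathcal H}^2\,ds<\infty$. Define
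$$F^u:=W_1+\int_0^1u_s\,ds,\qquad J(u):=\mathbb E\,L(F^u_X)+\tfrac12\|u\|^2.\tag{5}$$
As in (2), the first term of $J$ depends only on the values of $u$ at the training inputs, and the second is a squared RKHS norm.

Let $\mathcal A_Z\subset\mathcal A$ contain the processes that are progressively measurable for the filtration of $(W_s)_Z$. Let $\mathcal A_Z^G\subset\mathcal A_Z$ contain those of the form $a(s)+\int_0^sb(s,t)^\top d(W_t)_Z$, with $a$ and $b$ deterministic and square integrable. The Nyström subspaces are
$$\mathbb M:=\Big\{\sum_{j=1}^mk(\cdot,z_j)\,\alpha_j:\ \alpha_j\in\mathcal A_Z\Big\},\qquad \mathbb M_G:=\Big\{\sum_{j=1}^mk(\cdot,z_j)\,\alpha_j:\ \alpha_j\in\mathcal A_Z^G\Big\}.\tag{6}$$
Both are closed linear subspaces of $\mathbb H$, the second by the Itô isometry.

### 4.2 The Equivalence Theorem

**Theorem 1.** *Consider any kernel and any likelihood (1). Let $(\mathcal V,\mathbb U)$ be either $(\mathcal Q,\mathbb M)$ or $(\mathcal Q_G,\mathbb M_G)$, and suppose that some member of $\mathcal V$ has finite ELBO.*

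1. *We have $\min_{\mathbb H}J=-\log p(y)$, and $F^{\hat u}\sim\Pi$ for every minimizer $\hat u$.*
2. *We have $\min_{\mathbb U}J=-\max_{\mathcal V}\mathcal L$. A law $\bar{\mathbb Q}$ maximizes the ELBO over $\mathcal V$ if and only if it is the law of $F^{\bar u}$ for a minimizer $\bar u$ of $J$ over $\mathbb U$. In that case*
$$KL(\bar{\mathbb Q}\,\|\,\Pi)=\min_{\mathbb U}J-\min_{\mathbb H}J.\tag{7}$$
3. *Every $\mathbb Q\in\mathcal Q_G$ satisfies $-\mathcal L(\mathbb Q)=\min\{J(u):u\in\mathbb M_G,\ F^u\sim\mathbb Q\}$.*

Appendix A.1 contains the proof. Part 1 is the Boué–Dupuis formula with Föllmer's minimizer. Parts 2 and 3 say that sparse variational inference is the Nyström method applied to it.

Because $J$ does not involve $Z$, the equivalence also covers the choice of inducing points: maximizing the ELBO over $Z$ is the same as minimizing the Nyström risk over $Z$. For the objective (2), this conclusion is unavailable, since the remaining terms of the ELBO depend on $Z$.

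### 4.3 The Case of Gaussian Noise

The earlier equivalence follows by taking expectations.

**Corollary 2** (Wild et al., 2021, Theorem 1). *For Gaussian noise, the SVGP mean equals $\bar f$.*

*Proof.* Write $u\in\mathbb U$ as $u=f+u^\circ$, where $f=\mathbb E\int_0^1u_s\,ds\in M$ is viewed as a constant process. This decomposition is orthogonal, and $F^{u^\circ}$ is centred. Therefore
$$J(u)=\Big(\frac{\|y-f_X\|^2}{2\sigma^2}+\frac{\|f\|_{\mathcal H}^2}2\Big)+\Big(\frac{\mathbb E\|F_X^{u^\circ}\|^2}{2\sigma^2}+\frac{\|u^\circ\|^2}2\Big).$$
The two brackets are minimized separately, and $f$ is the mean of $F^u$. ∎

## 5 Consequences for the Quality of Sparse Approximations

Throughout this section we impose the following condition.

**Assumption A.** *For every $y$, the function $L\ge0$ is twice continuously differentiable and $0\preceq\nabla^2L\preceq\beta I$.*

It holds with $\beta=\sigma^{-2}$ for Gaussian noise, $\beta=1/4$ for logistic classification and $\beta=1$ for probit classification. It makes $J$ strongly convex, so $\mathbb Q^G$ is unique. Define
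$$\tau:=\beta\|R\|_{\rm op},\qquad \delta:=\inf_{\mu,\Sigma}KL\big(\mathcal N(\mu,\Sigma)\,\|\,\Pi_Z\big),$$
where $\Pi_Z$ is the posterior law of $F_Z$. Every Gaussian approximation incurs a divergence of at least $\delta$ at the inducing points. For Gaussian noise, $\delta=0$.

We write $\mathbb E_y$ for the average over data generated by the model, with $F\sim\mathbb P$ and $y\sim p(\cdot\mid F_X)$. Unless stated otherwise, $Z$ is held fixed in this average.

### 5.1 RKHS Error Bounds

Our first bound compares samples, and hence also means.

**Theorem 3.** *There is a coupling of $F\sim\Pi$ and $\bar F\sim\mathbb Q^*$ such that $F-\bar F\in\mathcal H$ almost surely and*
$$\tfrac12\,\mathbb E\|F-\bar F\|_{\mathcal H}^2\le KL(\mathbb Q^*\,\|\,\Pi)\le\frac{\tau}{1+\tau}\,|\mathcal L(\mathbb Q^*)|.\tag{8}$$
*Under this coupling, every $h\in\mathcal H$ satisfies*
$$\mathbb E\big(F[h]-\bar F[h]\big)^2\le2\Big(\|h-P_Mh\|_{\mathcal H}+\frac{\sqrt\tau}2\|P_Mh\|_{\mathcal H}\Big)^2KL(\mathbb Q^*\,\|\,\Pi).\tag{9}$$
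*Statement (8) also holds for $\mathbb Q^G$, with $\delta$ added to its last expression.*

Appendix A.3 contains the proof. The first inequality in (8) is of the type introduced by Talagrand (1996). The second says that the operator norm controls the relative error of the ELBO.

Taking $h$ to be a derivative of $k(\cdot,x)$ in $x$, (9) bounds the error in derivatives. The corresponding bound of Wild et al. (2021, Corollary 11) multiplies the RKHS error by $\|h\|_{\mathcal H}$, which does not decrease with $m$. In (9), both factors become small as $M$ approximates $h$ and the training features.

For the mean under Gaussian noise, the optimal constant can be found exactly.

**Proposition 4.** *For Gaussian noise, let $\tau_1=\min(\tau,1)$. Then*
$$\|\hat f-\bar f\|_{\mathcal H}^2\le\frac{\tau_1}{(1+\tau_1)^2}\,\frac{\|y\|^2}{\sigma^2},\tag{10}$$
*and equality is attained for every value of $\tau$.*

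*Proof.* Let $D=\sigma^2[(q_{XX}+\sigma^2I)^{-1}-(k_{XX}+\sigma^2I)^{-1}]$. The usual ridge formulas give $\hat f_X-\bar f_X=Dy$. They also show that the minima of $\|y-f_X\|^2+\sigma^2\|f\|^2_{\mathcal H}$ over $M$ and $\mathcal H$ differ by $y^\top Dy$ (Wild et al., 2021, Section 5.2). Expanding this quadratic around $\hat f$ gives
$$\sigma^2\|\hat f-\bar f\|^2_{\mathcal H}=y^\top(D-D^2)y.$$
Since $q_{XX}+\sigma^2I\preceq k_{XX}+\sigma^2I\preceq(1+\tau)(q_{XX}+\sigma^2I)$, the spectrum of $D$ lies in $[0,\tau/(1+\tau)]$. Maximizing $t-t^2$ on this interval proves (10). Equality holds for $q_{XX}=0$, $k_{XX}=\sigma^2{\rm diag}(\tau_1,\tau)$ and $y=(1,0)^\top$. ∎

The right side of (10) is at most $\|R\|_{\rm op}\|y\|^2/\sigma^4$, compared with $2\,{\rm tr}(R)\|y\|^2/\sigma^4$ in Theorem 9 of Wild et al. (2021). The quadratic expansion also appears in Xun (2026). Combined with Corollary 8 of Wild et al. (2021), it already gives the weaker constant $\tau/(1+\tau)$.

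### 5.2 The KL Divergence between Processes

On average, the divergence between the full processes is governed by a trace. The following result, proved in Appendix A.4, is the analogue of Lemma 4 of Burt et al. (2020) for non-Gaussian likelihoods. Upper bounds of this form are familiar from Cui and Zahm (2021).

**Proposition 5.** *Let $\mathcal I=\mathbb E\,\nabla^2L(F_X)$, averaged over $F$ and $y$ under the model. Then*
$$\frac{{\rm tr}(R\,\mathcal I)}{2(1+\tau)}\le\mathbb E_y\,KL(\mathbb Q^*\,\|\,\Pi)\le\frac{1+\tau}2\,{\rm tr}(R\,\mathcal I).$$

For Gaussian, logistic or probit likelihoods with a bounded kernel, $\mathcal I$ is diagonal with entries bounded away from zero. The average divergence then vanishes if and only if ${\rm tr}(R)\to0$.

### 5.3 The KL Divergence between Predictive Distributions

Prediction involves only a few values or derivatives of $F$ at a time, and for these a weaker condition suffices. Let $T=(h_1,\dots,h_r)\in\mathcal H^r$ with $r\ge0$. Write $\mathbb Q_{Z,T}$ for the law of $(F_Z,F[h_1],\dots,F[h_r])$ under $\mathbb Q$. Let
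$$E_T={\rm span}\{h_l-P_Mh_l:l\le r\},\qquad R_T=SP_{E_T}S^*.$$
Thus $0\preceq R_T\preceq R$, and $R_T$ has rank at most $r$.

**Theorem 6.** *For every $y$, with $g=\nabla L(F_X)$,*
$$KL(\mathbb Q^*_{Z,T}\,\|\,\Pi_{Z,T})\le\tfrac12\,\mathbb E_{\mathbb Q^*}\big[g^\top R_T\,g+\beta\|(R-R_T)g\|^2\big].\tag{11}$$
*On average over $y$,*
$$\mathbb E_y\,KL(\mathbb Q^*_{Z,T}\,\|\,\Pi_{Z,T})\le\eta_r:=\frac\beta2\sum_{j\le r}\lambda_j(R)+\frac{\beta^2}2\|R\|_F^2.\tag{12}$$
*For the Gaussian family,*
$$\mathbb E_y\,KL(\mathbb Q^G_{Z,T}\,\|\,\Pi_{Z,T})\le2\eta_r+(1+2\tau+2\tau^2)\,\mathbb E_y\delta.$$

Appendix A.5 contains the proof. Its idea is to correct the Nyström solution in directions orthogonal to $M$ and $T$. This leaves the predictive distribution unchanged and removes the first-order contribution of those directions to the excess risk.

The right side of (11) involves only the approximate posterior. In (12), just $r$ eigenvalues of $R$ enter linearly, and the rest enter through their squares. By Pinsker's inequality, the mean squared error in the posterior probability of any event determined by these variables is at most $\eta_r/2$.

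### 5.4 Lower Bounds and the Number of Inducing Points

The Frobenius term in (12) is necessary, even for a single function value and inducing points chosen after seeing $y$.

**Theorem 7.** *Fix $\theta>0$. On $\mathcal X=\{0,1,\dots,n\}$, take inputs $x_i=i$, the probit likelihood and the kernel*
$$k(i,j)=1+\theta n^{-1/2}\,\mathbf 1\{i=j\ne0\}.$$
*Let $\mathbb Q_0^*$ and $\Pi_0$ be the laws of $F(0)$. There is a universal constant $c_0>0$ such that, whenever $m=o(n)$,*
$$\liminf_{n\to\infty}\ \mathbb E_y\Big[\min_{1\le|Z|\le m}KL(\mathbb Q_0^*\,\|\,\Pi_0)\Big]\ge c_0\theta^2.$$

Appendix A.6 contains the proof. For $Z=\{0\}$ we have $R=\theta n^{-1/2}I$, so (12) with $r=0$ gives the matching upper bound $\theta^2/2$. Every Schatten norm of $R$ of order greater than two tends to zero here, so none of them can replace $\|R\|_F$.

**Corollary 8.** *Let $\gamma>3/2$ and $m_n=n^{1/(\gamma-1/2)}$.*

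1. *Suppose that $\lambda_j(k_{XX})\le Cnj^{-\gamma}$ for all $j$. For every $m\ge3$ there is $Z\subset X$ with $|Z|\le m$ such that, for every likelihood satisfying Assumption A and every $T\in\mathcal H^r$,*
$$\mathbb E_y\,KL(\mathbb Q^*_{Z,T}\,\|\,\Pi_{Z,T})\le\frac{\sqrt r\,\theta+\theta^2}2,\qquad\theta=\frac{2C\beta}{\gamma-1}\,n\lfloor m/3\rfloor^{1/2-\gamma}.$$
*For fixed $r$, $C$ and $\beta$, this tends to zero when $m/m_n\to\infty$.*
2. *There is a sequence of kernels and inputs with $\lambda_j(k_{XX})\le2nj^{-\gamma}$ for which the following holds under the probit likelihood. If $m/m_n\to0$, the average predictive divergence of $\mathbb Q^*$ at a single point has limit inferior at least $c_0$, however $Z$ is chosen.*

*Proof.* Let $m'=\lfloor m/3\rfloor$. If $2m'\ge n$, we can achieve $R=0$. Otherwise we use a theorem of Guruswami and Sinop (2012): for $l\ge m'$, some $l$ columns of a matrix span an approximation whose squared Frobenius error is at most $(l+1)/(l+1-m')$ times that of the best rank-$m'$ approximation. Applied to $k_{XX}^{1/2}$ with $l=2m'$, it gives at most $2m'$ points, which we may take linearly independent, with
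$${\rm tr}(R)\le t_0:=\frac{2C}{\gamma-1}\,n\,(m')^{1-\gamma}.$$

Adding a point $x_i$ with $R_{ii}>0$ lowers the trace by $\|Re_i\|^2/R_{ii}$. Averaging with weights $R_{ii}/{\rm tr}(R)$, as in Chen et al. (2022), shows that the best point lowers it by at least $\|R\|_F^2/t_0$. The total decrease cannot exceed $t_0$, so within $m'$ steps we meet a residual with $\|R\|_F^2\le t_0^2/m'$. Part 1 follows from (12) and $\sum_{j\le r}\lambda_j(R)\le\sqrt r\,\|R\|_F$.

For part 2, use Theorem 7 with $\theta=1$ and $N=\lfloor m_n\rfloor$ inputs. Place the other $n-N$ inputs at an additional point where the kernel vanishes. They affect neither posterior. The nonzero eigenvalues are $N+N^{-1/2}\le2n$ and $N-1$ copies of $N^{-1/2}\le nN^{-\gamma}$. ∎

For comparison, suppose that $\lambda_j(k_{XX})\asymp nj^{-\gamma}$ for $j\le n$, and that $m\le n/2$. Then ${\rm tr}(R)\ge\sum_{j>m}\lambda_j(k_{XX})\gtrsim nm^{1-\gamma}$, so the trace criterion requires $m\gg n^{1/(\gamma-1)}$. For $3/2<\gamma\le2$, it allows no sublinear number of inducing points, whereas Corollary 8 does.

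As an example, take the Matérn-$\nu$ kernel with arbitrary inputs in $[0,1]^d$. A grid of $j$ points gives $k(x,x)-q(x,x)=O(j^{-2\nu/d})$ uniformly (Wu and Schaback, 1993), so $j\lambda_{2j}(k_{XX})=O(nj^{-2\nu/d})$. Part 1 therefore applies with $\gamma=1+2\nu/d$ when $\nu>d/4$. Hence $m\gg n^{2d/(4\nu+d)}$ points suffice, for classification as well as regression.

## 6 Conclusions

The SVGP is a Nyström approximation for every bounded likelihood, and its KL divergence to the posterior is an excess risk. For smooth log-concave likelihoods, this view gives three norms of the residual separate roles. The operator norm controls the relative error of the ELBO, the trace governs the divergence between processes, and the Frobenius norm controls predictive distributions.

The error bounds do not cover Student-$t$ noise or Poisson regression with the log link, although Theorem 1 does. The lower bound concerns the free-form SVGP and the worst case over kernel matrices. We do not know the exact number of inducing points needed for a fixed Matérn kernel.

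## Appendix A. Proofs

### A.1 Proof of Theorem 1

Later proofs reveal the Brownian motion in stages, so we work in a slightly more general setting. Let $\mathcal H=E_1\oplus E_2\oplus E_3$ be an orthogonal decomposition. Let $\mathcal F_s^j$ be generated by $W$ on $E_j$ up to time $s$, together with the whole path of $W$ on each $E_i$ with $i<j$. Let $\mathbb H_j$ be the space of square integrable, $E_j$-valued processes that are progressively measurable for $(\mathcal F^j_s)$.

Define $F^u$ and $J$ on $\mathbb H'=\mathbb H_1\oplus\mathbb H_2\oplus\mathbb H_3$ by (5), and let $\mathbb Q^u$ be the law of $F^u$. If $E_1=\mathcal H$, then $\mathbb H'=\mathbb H$. If $E_1=M$, then $\mathbb H_1=\mathbb M$.

We use two facts about a finite-dimensional standard Brownian motion $B$ (Lehec, 2013, Proposition 1, Theorem 4 and Section 2.5).

- For every adapted drift $u$, the law of $B_1+\int_0^1u_s\,ds$ has KL divergence at most $\frac12\mathbb E\int_0^1\|u_s\|^2ds$ from $\mathcal N(0,I)$.
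- Let $f$ be a probability density with respect to $\mathcal N(0,I)$, and let $\varphi(s,x)=\mathbb Ef(x+B_{1-s})$. Suppose that Föllmer's equation $dY_s=dB_s+\nabla\log\varphi(s,Y_s)\,ds$, $Y_0=0$, has pathwise uniqueness. Then it has a strong solution, $Y_1$ has density $f$, and its drift attains equality in the first fact.

**Lemma 9.**

*(a) Every $u\in\mathbb H'$ satisfies $KL(\mathbb Q^u\|\mathbb P)\le\frac12\|u\|^2$.*

*(b) Let $\xi_j$ be the orthonormal coordinates of $F$ on a finite-dimensional subspace $E_j'\subset E_j$. Suppose that $KL(\mathbb Q\|\mathbb P)<\infty$ and $d\mathbb Q/d\mathbb P=\prod_jf_j(\xi_j\mid\xi_{<j})$. Assume that each $f_j(\cdot\mid\xi_{<j})$ is a bounded probability density with respect to $\mathcal N(0,I)$, except that $f_1$ may instead be the density of a Gaussian law. Then some $u\in\mathbb H'$ has $\mathbb Q^u=\mathbb Q$ and attains equality in (a). If $E_1'=M$, then $u_1\in\mathbb M$, and $u_1\in\mathbb M_G$ in the Gaussian case.*

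*Proof.* (a) Fix finite-dimensional subspaces $E_j'\subset E_j$. Let $B^j$ and $\xi_j$ be the coordinates of $W$ and $F^u$ on $E_j'$. Apply the first fact to $B^j$ conditionally on $\mathcal F_0^j$. Since $\xi_{<j}$ is $\mathcal F_0^j$-measurable, convexity of the KL divergence gives
$$\mathbb E\,KL\big({\rm Law}(\xi_j\mid\xi_{<j})\,\|\,\mathcal N(0,I)\big)\le\tfrac12\|u_j\|^2.$$
Sum over $j$ by the chain rule, and take the supremum over the subspaces.

(b) Construct $\xi_1,\xi_2,\xi_3$ in turn, solving Föllmer's equation for $f_j(\cdot\mid\xi_{<j})$ with driving motion $B^j$. For a bounded density, $\varphi$ is smooth and positive when $s<1$. The drift is thus locally Lipschitz, and pathwise uniqueness holds. The solution is a pathwise limit of Euler approximations, so it is jointly measurable in $(\xi_{<j},B^j)$. The coordinates orthogonal to the $E_j'$ keep their prior law and remain independent. The chain rule gives equality in (a).

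If $f_1$ corresponds to $\mathcal N(a,C)$, take instead
$$u_{1,s}=a+\int_0^s(C-I)\big(I+t(C-I)\big)^{-1}dB^1_t.$$
Then $\xi_1=a+\int_0^1C(I+t(C-I))^{-1}dB_t^1$. For $\lambda>0$,
$$\int_0^1\frac{\lambda^2\,dt}{(1+t(\lambda-1))^2}=\lambda,\qquad\int_0^1\frac{(1-t)(\lambda-1)^2\,dt}{(1+t(\lambda-1))^2}=\lambda-1-\log\lambda.$$
Hence $\xi_1\sim\mathcal N(a,C)$ and $\|u_1\|^2=\|a\|^2+{\rm tr}(C-I)-\log\det C$, which is twice the KL divergence. ∎

By (3) and Lemma 9(a),
$$KL(\mathbb Q^u\,\|\,\Pi)\le J(u)+\log p(y)\qquad\text{for all }u\in\mathbb H'.\tag{13}$$
Take $E_1=\mathcal H$. The density of $\Pi$ is a bounded function of $F_X$, so Lemma 9(b) gives $u$ with $J(u)=-\log p(y)$. Together with (13), this proves part 1.

For $u\in\mathbb M$, the restriction of $F^u$ to $M^\perp$ equals that of $W_1$ and is independent of $F^u_Z$. Also $KL(\mathbb Q^u\|\mathbb P)<\infty$, so $\mathbb Q^u\in\mathcal Q$. If $u\in\mathbb M_G$, then $F^u_Z$ is Gaussian, and it is nondegenerate because this divergence is finite. Thus every $u\in\mathbb U$ satisfies $\mathbb Q^u\in\mathcal V$ and $J(u)\ge-\mathcal L(\mathbb Q^u)$.

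Lemma 9(b) with $E_1'=M$ attains equality for every member of $\mathcal Q_G$, which proves part 3. It also attains equality for $\mathbb Q^*$, whose density (4) is bounded. Finally, a maximizer over $\mathcal Q_G$ exists: the KL term is continuous with compact sublevel sets in $(\mu,\Sigma)$, and $\mathbb E_{\mathbb Q}L\ge0$ is lower semicontinuous by Fatou's lemma. Part 2 follows. ∎

### A.2 Preliminaries for Section 5

From now on Assumption A holds and $E_1=M$. For a square integrable random vector $b$, let $\Lambda(b)=\mathbb E\,L((W_1)_X+b)$. Let $Au=S\int_0^1u_s\,ds$, so that
$$J(u)=\Lambda(Au)+\tfrac12\|u\|^2,\qquad\nabla\Lambda(Au)=\nabla L(F_X^u).$$
In A.2–A.5, norms and inner products of random vectors written without an expectation are those of $L^2$.

Taking expectations in the standard inequalities for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives
$$\frac1{2\beta}\|\nabla\Lambda(b')-\nabla\Lambda(b)\|^2\le\Lambda(b')-\Lambda(b)-\langle\nabla\Lambda(b),b'-b\rangle\le\frac\beta2\|b'-b\|^2.\tag{14}$$
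Since $\Lambda\ge0$, the upper bound implies $\|\nabla\Lambda\|^2\le2\beta\Lambda$.

Let $A_j$ be the restriction of $A$ to $\mathbb H_j$, and let $R_j=SP_{E_j}S^*$, so that $R_2+R_3=R$. The adjoint is $(A_j^*b)_s=P_{E_j}S^*\,\mathbb E[b\mid\mathcal F_s^j]$. Jensen's inequality gives
$$\|A_j^*b\|^2\le\mathbb E\,b^\top R_jb,\qquad\|A_jA_j^*b\|^2\le\mathbb E\,b^\top R_j^2b.\tag{15}$$
In particular, $\beta\|A_j\|^2\le\tau$ for $j=2,3$.

Let $\hat u$, $w$ and $\bar u$ minimize $J$ over $\mathbb H'$, $\mathbb U\oplus\mathbb H_2\oplus\mathbb H_3$ and $\mathbb U$, respectively. Let $\hat g$, $g_w$ and $\bar g$ be the corresponding values of $\nabla L(F^u_X)$. The optimality conditions include
$$\hat u=-A^*\hat g,\qquad w_j=-A_j^*g_w\quad(j=2,3),\qquad\langle\bar g,Au\rangle=-\langle\bar u,u\rangle\quad(u\in\mathbb U).\tag{16}$$
By (14) and (16), every $u\in\mathbb H'$ satisfies
$$J(u)-J(\hat u)\ge\frac12\|u-\hat u\|^2+\frac1{2\beta}\|\nabla\Lambda(Au)-\hat g\|^2.\tag{17}$$

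Lemma 9(b) applies to $\Pi$ with $E_1'=M$ and $E_j'=P_{E_j}S^*\mathbb R^n$ for $j=2,3$. With (13), it shows that $J(\hat u)=-\log p(y)$ and $F^{\hat u}\sim\Pi$. By Theorem 1, $F^{\bar u}$ follows the SVGP, whose divergence to $\Pi$ is $J(\bar u)-J(\hat u)$.

For the free-form family, $w=\hat u$. For the Gaussian family,
$$J(w)-J(\hat u)\le\delta.\tag{18}$$
To see this, apply Lemma 9(b) to the law under which $F_Z\sim\mathcal N(\mu,\Sigma)$ and $F$ given $F_Z$ is distributed as under $\Pi$. The resulting $u$ has $u_1\in\mathbb M_G$ and $J(u)-J(\hat u)=KL(\mathcal N(\mu,\Sigma)\|\Pi_Z)$.

### A.3 Proof of Theorem 3

Take $E_2=M^\perp$, $F=F^{\hat u}$ and $\bar F=F^{\bar u}$. Then $\mathbb E\|F-\bar F\|^2_{\mathcal H}\le\|\hat u-\bar u\|^2$, and (17) gives the first inequality in (8).

By (14) and (16),
$$J(\bar u)\le J(w_1)\le J(w)-\langle g_w,Aw_2\rangle+\frac\beta2\|Aw_2\|^2-\frac12\|w_2\|^2\le J(w)+\frac{1+\tau}2\|w_2\|^2.\tag{19}$$
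Moreover, $\|w_2\|^2\le(\tau/\beta)\|g_w\|^2\le2\tau\Lambda(Aw)$. The last term in (19) is therefore at most $\tau\Lambda(Aw)+\frac\tau2\|w\|^2=\tau J(w)$. Hence $J(\bar u)-J(w)\le\frac\tau{1+\tau}J(\bar u)$. Since $J(\bar u)$ is the absolute value of the optimal ELBO, (8) follows, using (18) for the Gaussian family.

For the free-form family, let $e=\hat g-\bar g$. Adding two copies of (14) gives $\langle e,A(\hat u-\bar u)\rangle\ge\|e\|^2/\beta$. By (16),
$$\|\hat u_1-\bar u\|^2=-\langle e,A(\hat u_1-\bar u)\rangle\le-\frac{\|e\|^2}\beta+\langle e,A\hat u_2\rangle\le\frac\beta4\|A\hat u_2\|^2\le\frac\tau4\|\hat u_2\|^2.$$
The $L^2$ norm of $F[h]-\bar F[h]$ is at most $\|h-P_Mh\|_{\mathcal H}\|\hat u_2\|+\|P_Mh\|_{\mathcal H}\|\hat u_1-\bar u\|$. Since $\|\hat u_2\|^2\le2KL(\mathbb Q^*\|\Pi)$ by (17), we obtain (9). ∎

### A.4 Proof of Proposition 5

We first justify the information identity. Fix $a$, let $y\sim p(\cdot\mid a)$, and put $g=\nabla L(a)$. For every $b\in\mathbb R^n$,
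$$1=\mathbb E\,e^{L(a)-L(a+b)}\ge\mathbb E\,e^{-g^\top b-\beta\|b\|^2/2},$$
so $g$ is sub-Gaussian. Convexity gives $e^{L(a)-L(a+b)}\le e^{-g^\top b}$, and $\nabla L$ is Lipschitz. We may therefore differentiate the equality twice under the expectation, obtaining $\mathbb E\,gg^\top=\mathbb E\,\nabla^2L(a)$. Drawing $y$ and then $F\sim\Pi$ reproduces the joint law of the model, so
$$\mathbb E_y\mathbb E\,\hat g\hat g^\top=\mathcal I\preceq\beta I.\tag{20}$$
Take $E_2=M^\perp$. The upper bound follows from (19) with $w=\hat u$, together with (15), (16) and (20).

For the lower bound, let $V$ be the orthonormal coordinates of $F$ on $P_{M^\perp}S^*\mathbb R^n$. Then $F_X=k_{XZ}k_{ZZ}^{-1}F_Z+CV$ for a matrix $C$ with $CC^\top=R$. The restriction of $W_1$ to $M^\perp$ is centred and independent of $F_Z^{\hat u}$. By (17) and Jensen's inequality,
$$2KL(\mathbb Q^*\|\Pi)\ge\|\hat u_2\|^2\ge\mathbb E_\Pi\big\|\mathbb E_\Pi[V\mid F_Z]\big\|^2.$$
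Since $V$ is standard normal under the prior, the average of the right side over $y$ equals $\mathbb E\,{\rm tr}(I-{\rm Cov}(V\mid F_Z,y))$.

The negative log-density of $V$ given $(F_Z,y)$ has Hessian $I+H$, where $H=C^\top\nabla^2L(F_X)\,C$ satisfies $0\preceq H\preceq\tau I$. The inequality of Brascamp and Lieb (1976) bounds the covariance by the expected inverse Hessian. Since $(I+H)^{-1}\preceq I-H/(1+\tau)$ and $\mathbb E\,{\rm tr}(H)={\rm tr}(R\,\mathcal I)$, the lower bound follows. ∎

### A.5 Proof of Theorem 6

Take $E_2=E_T$, so that $R_2=R_T$ and $R_3=R-R_T$. All $k(\cdot,z_j)$ and $h_l$ are orthogonal to $E_3$. Adding any $u_3\in\mathbb H_3$ to $\bar u$ therefore leaves the $(Z,T)$-marginal unchanged. By data processing and (13),
$$KL(\mathbb Q^{\bar u}_{Z,T}\,\|\,\Pi_{Z,T})\le J(\bar u+u_3)-J(\hat u)\qquad\text{for all }u_3\in\mathbb H_3.\tag{21}$$

*The bound for fixed data.* For the free-form family, $\nabla J(\bar u)=A_2^*\bar g+A_3^*\bar g$. Strong convexity gives
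$$J(\hat u)\ge J(\bar u)-\tfrac12\|A_2^*\bar g\|^2-\tfrac12\|A_3^*\bar g\|^2.$$
For $u_3=-A_3^*\bar g$, (14) gives
$$J(\bar u+u_3)\le J(\bar u)-\tfrac12\|A_3^*\bar g\|^2+\tfrac\beta2\|A_3A_3^*\bar g\|^2.$$
Subtracting and using (15) proves (11).

*The average bounds.* For either family, take $u_3=w_3$ and let $e=g_w-\bar g$. By (14),
$$\Lambda(A\bar u+Aw_3)\le\Lambda(A\bar u)+\langle\bar g,Aw_3\rangle+\tfrac\beta2\|Aw_3\|^2,$$
$$\Lambda(Aw)\ge\Lambda(A\bar u)+\langle\bar g,A(w_1-\bar u)+Aw_2+Aw_3\rangle+\tfrac1{2\beta}\|e\|^2.$$
The terms $\langle\bar g,Aw_3\rangle$ cancel on subtraction. By (16),
$$-\langle\bar g,A(w_1-\bar u)\rangle=\langle\bar u,w_1-\bar u\rangle,\qquad-\langle\bar g,Aw_2\rangle=\|w_2\|^2+\langle e,Aw_2\rangle.$$
Add the regularizers and use $\langle e,Aw_2\rangle\le\frac1{2\beta}\|e\|^2+\frac\beta2\|Aw_2\|^2$. With $G=R_2+\beta R_2^2+\beta R_3^2$, we obtain
$$\begin{aligned}J(\bar u+w_3)-J(w)&\le-\tfrac12\|w_1-\bar u\|^2+\tfrac12\|w_2\|^2+\tfrac\beta2\|Aw_2\|^2+\tfrac\beta2\|Aw_3\|^2\\&\le\tfrac12\,\mathbb E\,g_w^\top Gg_w,\end{aligned}\tag{22}$$
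where the last step uses (15) and (16).

Since $R_2\preceq R$ has rank at most $r$, we have ${\rm tr}(R_2)\le\sum_{j\le r}\lambda_j(R)$. Since ${\rm tr}(R_2R_3)\ge0$, we have ${\rm tr}(R_2^2+R_3^2)\le\|R\|_F^2$. Thus (20) gives
$$\tfrac12\,\mathbb E_y\mathbb E\,\hat g^\top G\hat g\le\tfrac\beta2{\rm tr}(G)\le\eta_r.$$
For the free-form family $w=\hat u$, so (21) and (22) prove (12).

For the Gaussian family, (17) and (18) give $\|g_w-\hat g\|^2\le2\beta\delta$. Also $R_2^2+R_3^2\preceq\|R\|_{\rm op}R$, so $\beta\|G\|_{\rm op}\le\tau+\tau^2$. Hence
$$\tfrac12\,\mathbb E\,g_w^\top Gg_w\le\mathbb E\,\hat g^\top G\hat g+2(\tau+\tau^2)\delta.$$
Combine this with (18), (21) and (22), and average over $y$. ∎

### A.6 Proof of Theorem 7

Let $\varepsilon=\theta/\sqrt n$ and $\kappa=\sqrt{1+\varepsilon}$. Under the prior, $F(0)=U$ and $F(i)=U+V_i$, where $U\sim\mathcal N(0,1)$ and $V_i\sim\mathcal N(0,\varepsilon)$ are independent. The labels are $y_i\in\{\pm1\}$, and $L(a)=\sum_i\ell(y_ia_i)$ with $\ell=-\log\Phi$.

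Put $\rho=\phi/\Phi=-\ell'$. The identity $\rho'(t)=-\rho(t)(t+\rho(t))$ shows that all derivatives of $\ell$ grow at most polynomially. Define
$$\iota(t)=\phi(t)\big(\rho(t)+\rho(-t)\big),\qquad c(t)=t+\rho(t)-\rho(-t),\qquad c_0=\tfrac12\,\mathbb E\big[\iota(U)c(U)^2\big].$$
Since $c'(0)=1-4/\pi\ne0$, we have $c_0>0$.

Fix $t_0\in\mathbb R$, and write the fraction of positive labels as $b_n=\Phi(t_0/\kappa)+\phi(t_0)\zeta_n/\sqrt n$. We claim that, along every sequence of labels with $\zeta_n$ bounded and every sequence of inducing sets with $|Z|=o(n)$,
$$\liminf_n KL(\mathbb Q_0^*\,\|\,\Pi_0)\ge\tfrac12\theta^2\iota(t_0)c(t_0)^2.\tag{23}$$
Given $U=t_0$, the labels are independent and positive with probability $\Phi(t_0/\kappa)$, so $\zeta_n$ is tight. The theorem therefore follows from (23) and Fatou's lemma. To prove (23), we may pass to subsequences, and we assume $\zeta_n\to\zeta$. Below, $\iota$ and $c$ are evaluated at $t_0$.

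*Step 1: expansion of the score.* Let $\ell_e(t)=\mathbb E\,\ell(t+\sqrt e\,\xi)$ with $\xi\sim\mathcal N(0,1)$, and let
$$\psi(t,b,e)=b\,\ell_e'(t)-(1-b)\,\ell_e'(-t).$$
We have $\partial_e\ell_e=\ell_e''/2$ and $\rho''=\rho\,[(t+\rho)(t+2\rho)-1]$. At $(t,b,e)=(t_0,\Phi(t_0),0)$, these identities give
$$\psi=0,\qquad\partial_t\psi=\iota,\qquad\partial_b\psi=-\iota/\phi(t_0),\qquad\partial_e\psi=-\iota\,(c+t_0/2).$$
Set $t=t_0+x/\sqrt n$. Since $1/\kappa=1-\varepsilon/2+O(1/n)$, Taylor expansion yields, locally uniformly in $x$,
$$\sqrt n\,\psi(t/\kappa,b_n,0)\to\iota\,(x-\zeta),\qquad\sqrt n\,\psi(t,b_n,\varepsilon)\to\iota\,(x-\zeta-\theta c).\tag{24}$$

*Step 2: the exact posterior.* Integrating out the $V_i$ shows that the negative log-density of $U$ under $\Pi$ is convex, with derivative $t+(n/\kappa)\psi(t/\kappa,b_n,0)$. By (24), in the variable $x$ it converges locally uniformly, up to additive constants, to $\iota(x-\zeta)^2/2$. Convexity supplies a uniform exponential bound on the tails of the densities. By dominated convergence, the law of $\sqrt n(U-t_0)$ under $\Pi$ tends to $\mathcal N(\zeta,1/\iota)$.

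*Step 3: the SVGP.* Let $Z_+=Z\setminus\{0\}$, $U'=\mathbb E_{\mathbb P}[U\mid F_Z]$ and $v={\rm Var}_{\mathbb P}(U\mid F_Z)$. Then $v=0$ if $0\in Z$, and $v=\varepsilon/(|Z_+|+\varepsilon)\le\varepsilon$ otherwise. Under $\mathbb Q^*$, the difference $U-U'\sim\mathcal N(0,v)$ is independent of $U'$.

If $nv\to\infty$, the density of $\sqrt n(U-t_0)$ under $\mathbb Q^*$ tends to zero uniformly, while its law under $\Pi$ is tight. The divergence then tends to infinity. We may thus assume $nv\to v_\infty<\infty$.

Let $\omega=1/(1-v)=1+O(\varepsilon)$. Under the prior, $F_{Z_+}=\omega U'\mathbf 1+\Gamma$, where $\Gamma$ is centred Gaussian, independent of $U'$, with covariance at most $\varepsilon I$. By (4), the negative log-density of $U'$ under $\mathbb Q^*$ is, up to a constant,
$$\Psi(t)=\frac{\omega t^2}2-\log\mathbb E_\Gamma\,e^{-L_+}+\sum_{i\notin Z_+}\ell_{\varepsilon+v}(y_it),\qquad L_+=\sum_{i\in Z_+}\ell\big(y_i(\omega t+\Gamma_i)\big).$$
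This function is convex, because marginals of log-concave functions are log-concave.

Let $\Theta=\sum_{i\in Z_+}y_i\ell'(y_i(\omega t+\Gamma_i))$. For $s\in[0,1]$, let $\mathbb E_s$ refer to the law of $\Gamma$ tilted by $e^{-sL_+}$. The middle term of $\Psi$ has derivative $\omega\,\mathbb E_1\Theta$, and
$$\frac d{ds}\mathbb E_s\Theta=-{\rm Cov}_s(\Theta,L_+).$$
The Brascamp–Lieb inequality gives ${\rm Var}_s(f)\le\varepsilon\,\mathbb E_s\|\nabla f\|^2$. We also have $|\ell''|\le1$ and $(\ell')^2\le2\ell$, and $\mathbb E_sL_+$ is non-increasing in $s$. Uniformly for bounded $t$, it follows that
$${\rm Var}_s(\Theta)\le\varepsilon|Z_+|,\qquad{\rm Var}_s(L_+)\le2\varepsilon\,\mathbb E_0L_+=O(\varepsilon|Z_+|).$$
Consequently,
$$\omega\,\mathbb E_1\Theta=\mathbb E_0\Theta+O(\varepsilon|Z_+|)=\sum_{i\in Z_+}y_i\ell_\varepsilon'(y_it)+O(\varepsilon|Z_+|).$$
Replacing $\ell_{\varepsilon+v}$ by $\ell_\varepsilon$ in the last term of $\Psi$ changes its derivative by $O(nv)$. Therefore
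$$\Psi'(t)=n\,\psi(t,b_n,\varepsilon)+O(1+\varepsilon|Z_+|+nv)=n\,\psi(t,b_n,\varepsilon)+o(\sqrt n).$$

By (24) and the argument of Step 2, the law of $\sqrt n(U'-t_0)$ tends to $\mathcal N(\zeta+\theta c,1/\iota)$. Hence the law of $\sqrt n(U-t_0)$ under $\mathbb Q^*$ tends to $\mathcal N(\zeta+\theta c,1/\iota+v_\infty)$. The divergence from this limit to $\mathcal N(\zeta,1/\iota)$ is at least $\iota\theta^2c^2/2$. Joint lower semicontinuity of the KL divergence proves (23). ∎
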